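# Convergence of a Global Optimization Algorithm for Ordinary Differential Equations, with Subexponential Cost in the Horizon for a Class of Noisy Estimation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papamichail and Adjiman [J. Glob. Optim. **33**, 83–107] proved, without a rate, that spatial branch and bound converges for problems constrained by ordinary differential equations. In this work, an algorithm that branches on curved subregions is shown to converge under the same smoothness assumptions, given a priori bounds on the solutions and derivatives. Its cost is bounded in terms of the horizon $T$ and the tolerance $\varepsilon$. The main result concerns least-squares estimation of $r$ parameters in a fixed autonomous, observable, $C^\infty$ system whose initial state ranges over an absorbing box. The data are a stationary ergodic signal plus independent, identically distributed noise with a density, both of finite variance. For every $\eta>0$ the algorithm can be tuned so that, almost surely for all large $T$, it certifies the global minimum to within $\varepsilon\le1$ using at most $e^{\eta T}\varepsilon^{-r/2}$ exact integrations. This holds for chaotic systems and at any positive noise level. By contrast, general objective functions require exponentially many evaluations when the entropy is positive. Convex relaxation of the trajectories over convex subregions requires exponentially many subregions on a planar problem of the above class.

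**Key words:** Deterministic global optimization, ordinary differential equations, parameter estimation, rate of convergence, topological entropy

## 1. Introduction

Optimization problems with ordinary differential equations (ODEs) in the constraints arise whenever a dynamic model is fitted to data or its operation is optimized. They are usually nonconvex, and they become harder as the horizon $T$ grows. For chaotic dynamics, even a least-squares objective function acquires a rapidly increasing number of local minima (Berliner, 1991; Pires et al., 1996).

Papamichail and Adjiman (2002) introduced a rigorous spatial branch and bound (BB) algorithm for such problems and later proved its convergence (Papamichail and Adjiman, 2005, Corollary 6.1). Other relaxations were developed by Singer and Barton (2006), Scott and Barton (2013) and Song and Khan (2022), and Taylor models were used by Lin and Stadtherr (2006). Schaber et al. (2019) established second-order convergence of ODE relaxations, with a prefactor that can grow exponentially in time. Houska et al. (2015) obtained enclosures that remain stable over infinite horizons, for asymptotically stable systems and small parameter sets. More recently, Zhang and Yap (2026) analyzed the cost of covering a reachable set by boxes, and Everett (2026) linked the hardness of certain reachability problems to positive topological entropy. None of these results gives a subexponential bound in $T$ for global optimization of a chaotic system.

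In this work, the convergence theorem is made quantitative for an algorithm with a new branching operation. The numbers of states and parameters are fixed, a priori bounds on solutions and derivatives are given, and integration is regarded as exact. Three results are obtained.

- For $C^2$ problems of the form studied by Papamichail and Adjiman (2005), the algorithm converges. For a tolerance $\varepsilon>0$ on the objective function and constraints, it stops after an explicitly bounded number of nodes (Theorem 6.1).
- For least-squares estimation in an autonomous, observable $C^\infty$ system with bounded solutions, the cost is at most $e^{\eta T}\varepsilon^{-r/2}$ for large $T$, for any prescribed $\eta>0$ (Theorem 6.2). This holds almost surely if the initial state ranges over an absorbing set and the data are stationary, ergodic and corrupted by independent noise with a density. It also holds, without these conditions, if the optimal mean square residual is small enough. This is the main result.
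- Convex relaxation over convex subregions cannot achieve this bound (Theorem 7.1). For general objective functions, no algorithm can do better than the rate given by the entropy (Theorem 7.2).

Several ideas are borrowed. The branching operation is an algorithmic form of the reparametrization method of Yomdin (1987) and Gromov (1987); it is shown here that a finite table of polynomial maps suffices. Partial sums of squares were used for pruning by Lin and Stadtherr (2006). Bounding the remaining cost by shorter problems is in the spirit of Verfaillie et al. (1996). The set of nearly optimal trajectories is controlled by adding a Gaussian field to the cost, a device from the study of spin glasses (Chatterjee, 2014; Eldan, 2020). Mean width and entropy of dynamical models were related, for statistical purposes, by McGoff and Nobel (2020).

Section 2 states the problem and Section 3 the algorithm. The branching and bounding operations are analyzed in Sections 4 and 5. The convergence theorems follow in Section 6, and the two lower bounds in Section 7.

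## 2. Problem statement

DEFINITION 2.1. The max norm, and the norms it induces on multilinear maps, are written $\|\cdot\|$. The Euclidean norm is written $|\cdot|$. The set $P=[p^L,p^U]\subset\Re^r$ is a box with nonempty interior, and $0=t_0<\dots<t_{NS}=T$.

### 2.1. THE GENERAL PROBLEM

The problem considered is

$$
\begin{aligned}
\min_{p\in P}\ & J(x(t_0,p),\dots,x(t_{NS},p),p)\\
\text{s.t. }\ &\dot x=f(t,x,p),\qquad x(0)=x_0(p),\\
& g_i(x(t_i,p),p)\le0,\qquad i=0,\dots,NS,
\end{aligned}\tag{1}
$$

with $x\in\Re^n$. Let $\nu=n+r$, $z(t,p)=(x(t,p),p)$ and $\zeta(p)=(x(t_0,p),\dots,x(t_{NS},p),p)$. The values of the functions along a trajectory are abbreviated to $J(p)$ and $g_i(p)$. The optimal value is $J^*$, with $J^*=+\infty$ if (1) is infeasible.

*Remark 2.1.* Throughout, $k\ge2$ is an integer and the following is assumed.

- The function $f$ and its derivatives in $(x,p)$ up to order $k$ are continuous, $x_0$ is $C^k$, and $J$ and the $g_i$ are $C^2$.
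- For $p\in P$, the solution exists on $[0,T]$ and stays in a known box $X$.
- A known $B\ge1$ bounds the derivatives of orders $1,\dots,k$ of $f(t,\cdot,\cdot)$ on $X\times P$ and of $z(0,\cdot)$ on $P$.
- A known $L\ge0$ is such that the flow $\Phi_{t,s}$ of $\dot z=(f,0)$ satisfies $\|D\Phi_{t,s}(z(s,p))\|\le Be^{L(t-s)}$ for $0\le s\le t\le T$ and $p\in P$.
- A known $M\ge1$ bounds the first and second derivatives of $J$ and of each component of each $g_i$ on $X^{NS+1}\times P$.

Any bound on the first derivative of $f$ can serve as $L$, by Gronwall's inequality. For $k=2$ the smoothness assumptions are those of Papamichail and Adjiman (2005), whose state bounds provide $X$. When $T$ varies, $X$, $B$ and $L$ are assumed not to depend on it.

DEFINITION 2.2 (cf. Bowen, 1971). Let $\operatorname{dist}_t(p,p')$ be the maximum of $\|z(i,p)-z(i,p')\|$ over the integers $0\le i\le t$. For $Y\subseteq P$, let $S(t,\delta;Y)$ be the largest number of points of $Y$ at pairwise distances $\operatorname{dist}_t>\delta$. The *entropy* of the system is

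$$h=\sup_{\delta>0}\ \limsup_{T\to\infty}\frac1T\log S(T,\delta;P).$$

### 2.2. THE ESTIMATION PROBLEM

The main result concerns the following special case of (1).

**(E1)** The ODE is autonomous, and its solutions stay in $X$ for all $t\ge0$ and $p\in P$. The function $f$ depends on $p$ only through a subvector $\theta$, which may be empty or all of $p$. There are no constraints $g_i$, $T\ge2$ is an integer and $t_i=i$. With $w(t,p)=(x(t,p),\theta)$ and data $y_i\in\Re^{n_y}$,

$$J(p)=\sum_{i=0}^T\ell(w(i,p),y_i),\qquad \ell(w,y)=|H(w)-y|^2+c(w),$$

where $H$ and $c\ge0$ are fixed $C^2$ functions.

Let $\mathcal K$ be the closure of $\{w(i,p):i=0,1,\dots;\ p\in P\}$, and let $\Psi$ be the time-one map of the system for $w$. The set $\mathcal K$ is compact, and $\Psi$ maps it continuously into itself. The constant $M$ is taken as a fixed multiple of $T+\sum_{i=0}^T|y_i|$, large enough to serve for every partial sum of $J$ as well.

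**(E2)** *Observability.* Two orbits $(w_i)_{i\in\mathbb Z}$ and $(w_i')_{i\in\mathbb Z}$ of $\Psi$ in $\mathcal K$ coincide if they have the same $\theta$ and $H(w_i)=H(w_i')$ for all $i$.

**(E3)** *Absorption.* There is a known integer $t_*\ge0$ such that $w(i,p)\in W_0:=\{w(0,p'):p'\in P\}$ for all $p\in P$ and all integers $i\ge t_*$.

**(E4)** *Noisy data.* The data are $y_i=\bar y_i+\xi_i$, where $(\bar y_i)_{i\in\mathbb Z}$ is stationary and ergodic. The vectors $\xi_i$ are independent of $\bar y$ and of each other, with a common density $\varrho$. Both $\bar y_0$ and $\xi_0$ have finite second moments.

*Remark 2.2.* Condition (E2) holds if all states are measured. Condition (E3) holds if the initial state is estimated together with $\theta$, in a box that absorbs the trajectories. The signal $\bar y$ need not come from the model, and the algorithm does not use the law of the data. An example is the Lorenz system with all states measured, $\theta$ near the classical values and a large box of initial states. Its entropy is positive (Galias and Zgliczyński, 1998).

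## 3. Global optimization algorithm

The subregions used by the algorithm are images of the cube $Q=[-1,1]^r$ under polynomial maps. They are first adapted to the dynamics, one time interval after another, and are then bisected. Subregions may overlap.

### 3.1. CONSTRUCTION OF THE SUBREGIONS

For a $C^k$ map $\psi$ on $Q$, let $[\psi]_k=\max_{1\le l\le k}\max_Q\|D^l\psi\|$. Let $b_k$ be the number of partitions of a set of $k$ elements.

By Taylor's theorem there is a constant $c_1=c_1(r,k)\ge1$ with the following property. Suppose that $\|D^k\psi\|\le1$ on $Q$. Let $q$ be the Taylor polynomial of $\psi$ of degree $k-1$ at $0$, with each coefficient replaced by an integer at distance at most $1$. Then

$$\|D^l(\psi-q)\|\le c_1\quad\text{on }Q,\qquad 0\le l\le k.\tag{2}$$

Set $\gamma=1/(1+b_kc_1)$.

DEFINITION 3.1. Let $q:\Re^r\to\Re^\nu$ be a polynomial map of degree less than $k$. An *atlas* for $q$ is a finite family of polynomial maps $\phi:Q\to Q$ with rational coefficients such that:

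1. the sets $\phi(Q)$ cover $W(q):=\{u\in Q:\|q(u)\|\le1\}$;
2. $[\phi]_k\le\gamma$, $[q\circ\phi]_k\le\gamma$, and $\|q\circ\phi\|\le3$ on $Q$.

Lemma 4.1 shows that every such $q$ has an atlas with at most $A=A(r,\nu,k)$ members. One such atlas, $\mathcal A(q)$, is fixed for each $q$ with integer coefficients. It is taken to be empty if $W(q)$ is empty.

#### 3.1.1. *Tuning constants*

Given $\eta>0$, let $\tau$ be the least positive integer such that

$$2^rA(2c_1+9)^\nu(2B)^{r/k}\le e^{\eta\tau}.\tag{3}$$

Let $\Gamma\ge1$ bound the derivatives of orders $2,\dots,k$ of $\Phi_{t,s}$ at $z(s,p)$, for $0\le t-s\le\tau$ and $p\in P$. Gronwall's inequality, applied to the variational equations, gives such a $\Gamma$ depending only on $B$, $k$ and $\tau$. Set

$$\Lambda=Be^{L\tau}+1,\qquad K=\lceil\Lambda^{1/k}\rceil,\qquad \delta=\min\Big\{\frac1\Lambda,\frac1{b_k\Gamma}\Big\},\qquad m=\lfloor T/\tau\rfloor .$$

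Only $m$ depends on $T$.

#### 3.1.2. *Nodes and branching*

A *node* consists of a polynomial map $\sigma:Q\to P$, a *level* $j\in\{0,\dots,m\}$ and a *depth* $d\ge0$. Its subregion is $\sigma(Q)$.

*Roots.* Each side of $P$ is cut into the least number of equal parts of length at most $2\delta/B$. Each resulting box, with its natural affine map from $Q$, is a node of level $0$ and depth $0$. The number of roots is denoted by $N_0$.

*Branching at level $j<m$.* The cube $Q$ is cut into $K^r$ equal cubes. For each of them, with its affine map $\chi(u)=u_0+u/K$, let

$$\psi(u)=\delta^{-1}z\big((j+1)\tau,\sigma(\chi(u))\big),\tag{4}$$

and let $q$ be the rounded Taylor polynomial of $\psi$, as in (2). For each $a\in\mathbb Z^\nu$ and each $\phi\in\mathcal A(q-a)$, a child $\sigma\circ\chi\circ\phi$ is created. It has level $j+1$, depth $0$ and *label* $a$.

*Branching at level $m$.* The cube $Q$ is cut into $2^r$ equal cubes, with affine maps $\chi$. The children are the maps $\sigma\circ\chi$, with level $m$ and depth $d+1$.

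### 3.2. FORMULATION OF THE LOWER BOUNDS

#### 3.2.1. *Nodes of level $j<m$*

A *minorant* $J_j$ is a $C^1$ function of $p$ and of the states at the times $t_i\le j\tau$. Its derivative must be bounded by $M$, and it must satisfy $J_j(p)\le J(p)$ on $P$. The trivial choice $J_j\equiv-\infty$ is also allowed. Let $\mathcal G$ be the set of centers of the $\lceil M\rceil^r$ equal subcubes of $Q$. The lower bound of the node is

$$J^{\rm lo}=\min_{u\in\mathcal G}J_j(\sigma(u))-1.\tag{5}$$

#### 3.2.2. *Nodes of level $m$*

Let $\tilde J$ and $\tilde g_i$ be the linearizations of $J(\sigma(u))$ and $g_i(\sigma(u))$ at $u=0$, and let $\Delta_d=M4^{-d}$. The lower bound is given by the linear program

$$J^{\rm lo}=\min\{\tilde J(u)-\Delta_d:\ u\in Q,\ \tilde g_i(u)\le\Delta_d,\ i=0,\dots,NS\}.\tag{6}$$

It is $+\infty$ if the program is infeasible. Otherwise, the image under $\sigma$ of a solution is called the *candidate* of the node.

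#### 3.2.3. *Minorants for the estimation problem*

Under (E1), the minorants used are

$$J_j(p)=\sum_{i=0}^{j\tau}\ell(w(i,p),y_i)+\Theta_{j\tau},\tag{7}$$

where the number $\Theta_t$ bounds the cost incurred after time $t$ from below. The choice $\Theta_t=0$ is always valid.

Under (E3) a better choice is available. Let $\mu=\lceil\log T\rceil$. For $t_*\le a\le T+1-\mu$, a number $v_a$ is computed such that

$$v_a\le\min_{p\in P}\sum_{i=0}^{\mu-1}\ell(w(i,p),y_{a+i})\le v_a+1.\tag{8}$$

The function minimized has Lipschitz constant at most $MB^2e^{L\mu}$. A uniform grid in $P$ whose size is polynomial in $T$ and $M$ therefore yields all the $v_a$. Then

$$\Theta_t=\frac1\mu\sum_{a=\max\{t+1,\,t_*\}}^{T+1-\mu}v_a .\tag{9}$$

### 3.3. SPATIAL BB ALGORITHM

A tolerance $\varepsilon\ge0$ is given.

**Step 1: Initialization.** Set $J^{\rm up}:=+\infty$ and $\mathcal L:=\emptyset$. The roots are the new nodes.

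**Step 2: Lower bounds.** Compute $J^{\rm lo}$ for each new node. Insert the node in $\mathcal L$ unless $J^{\rm lo}=+\infty$.

**Step 3: Upper bound.** Examine the candidate $p$ of each node of level $m$ just inserted. If $g_i(p)\le\varepsilon$ for all $i$ and $J(p)<J^{\rm up}$, set $p^*:=p$ and $J^{\rm up}:=J(p)$.

**Step 4: Selection.** If $\mathcal L$ is empty, report infeasibility and stop. Otherwise remove from $\mathcal L$ a node with the smallest $J^{\rm lo}$.

**Step 5: Convergence test.** If $J^{\rm up}\le J^{\rm lo}+\varepsilon$, return $p^*$ and $J^{\rm lo}$ and stop.

**Step 6: Branching.** The children of the selected node are the new nodes. Go to Step 2.

*Remark 3.1.* An *integration* is the evaluation, at one point $p$, of the states and their sensitivities up to order $k-1$. Integrations and arithmetic are regarded as exact. A map $\sigma$ is stored as the list of its factors and is never expanded, so its derivatives at a point cost $O(1+m+d)$ operations. A node of level $j<m$ requires at most $\lceil M\rceil^r+K^r$ integrations. A node of level $m$ requires at most two integrations and one linear program in $r$ variables.

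## 4. Properties of the branching operation

This section establishes that atlases of bounded size exist and that the trajectories have bounded derivatives on every subregion. It then bounds the number of subregions that meet a given set. The starting point is the following result, stated as in Binyamini and Novikov (2019, Section 1.1.1); see also Burguet (2008).

THEOREM 4.1 (Yomdin, 1987; Gromov, 1987). *Let $Y\subset[0,1]^N$ be a semialgebraic set of dimension $r$, defined by polynomial equations and strict inequalities. Then $Y$ is covered by the images of finitely many semialgebraic $C^k$ maps $(0,1)^r\to Y$ whose partial derivatives $\partial^\alpha$, $|\alpha|\le k$, are bounded by $\alpha!$. The number of maps is bounded in terms of $N$, $r$, $k$ and the sum of the degrees of the polynomials.*

The chain rule will be used in the following form. If $[\psi]_k\le1$, and if $\|DF\|\le c'$ and $\|D^lF\|\le c''$ for $2\le l\le k$ at the points of $\psi(Q)$, then Faà di Bruno's formula gives

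$$[F\circ\psi]_k\le c'[\psi]_k+(b_k-1)c''[\psi]_k^2.\tag{10}$$

LEMMA 4.1. *There is a number $A=A(r,\nu,k)$ such that every polynomial map $q:\Re^r\to\Re^\nu$ of degree less than $k$ has an atlas with at most $A$ members.*

*Proof.* Let $\pi$ act on each coordinate by $v\mapsto(3v-v^3)/2$. It maps both $Q$ and $[-2,2]^r$ onto $Q$. Put $\hat q=q\circ\pi$ and

$$W'=\{v\in Q:\|\hat q(v)\|\le1\},\qquad U=\{v:\|v\|<3/2,\ \|\hat q(v)\|<2\}.$$

Then $\pi(W')=W(q)$, and the compact set $W'$ lies in the open set $U$. It may be assumed that $W'\ne\emptyset$.

Theorem 4.1 is applied to the rescaled graph of $\hat q$ over $U$. It gives at most $A_0$ semialgebraic $C^k$ maps $\psi_j:(0,1)^r\to U$ whose images cover $U$. The derivatives of orders $1,\dots,k$ of $\psi_j$ and $\hat q\circ\psi_j$ are bounded by a constant $c_0$. Both $A_0$ and $c_0$ depend only on $r$, $\nu$ and $k$.

The covering is next made stable under perturbation. Let $\Sigma$ be the union of the sets of critical values of the $\psi_j$. It is semialgebraic, and it has measure zero by Sard's theorem, so $\dim\Sigma\le r-1$. The set

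$$\{(v,v_0,\dots,v_r):\ v-v_i\in\Sigma,\ i=0,\dots,r\}$$

therefore has dimension at most $r+(r+1)(r-1)<r(r+1)$. Its projection on $(v_0,\dots,v_r)$ has empty interior. Hence there are arbitrarily small vectors $v_0,\dots,v_r$ with $\bigcap_i(\Sigma+v_i)=\emptyset$.

Let $\psi_{ij}=\psi_j+v_i$. The $v_i$ are taken so small that $W'-v_i\subset U$, $\|\psi_{ij}\|<7/4$, $\|\hat q\circ\psi_{ij}\|<5/2$, and the derivatives of $\hat q\circ\psi_{ij}$ are bounded by $c_0+1$. This is possible because the derivatives of $\hat q$ are uniformly continuous on $[-2,2]^r$ and those of $\psi_j$ are bounded.

For each $v\in W'$ there is an $i$ with $v-v_i\in U\setminus\Sigma$. Thus $v=\psi_{ij}(u)$ for some $j$ and $u$, with $D\psi_{ij}(u)$ invertible. By the inverse function theorem, there are a closed ball about $u$ and a neighborhood of $v$ with the following property: every map sufficiently $C^1$-close to $\psi_{ij}$ on the ball maps it onto a set containing the neighborhood. Finitely many of these neighborhoods cover $W'$. The corresponding balls lie in a closed cube $Q_0\subset(0,1)^r$ with rational vertices.

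Each $\psi_{ij}$ is now approximated in $C^k(Q_0)$ by a polynomial map $\tilde\psi_{ij}$ with rational coefficients. For close enough approximations, the sets $\tilde\psi_{ij}(Q_0)$ cover $W'$. Moreover, $\|\tilde\psi_{ij}\|\le2$ and $\|\hat q\circ\tilde\psi_{ij}\|\le3$ on $Q_0$, and the derivatives of both maps are bounded by $c_0+2$.

The maps $\pi\circ\tilde\psi_{ij}$ send $Q_0$ into $Q$, and their images cover $W(q)$. Their derivatives, and those of $q\circ\pi\circ\tilde\psi_{ij}$, are bounded by a constant $c_0'\ge1$ depending only on $r$, $\nu$ and $k$. Finally, $Q_0$ is cut into $\lceil c_0'/\gamma\rceil^r$ equal cubes, and each map is composed with the affine maps from $Q$ onto these cubes. The result is an atlas with at most $(r+1)A_0\lceil c_0'/\gamma\rceil^r$ members. □

LEMMA 4.2. *The following statements hold.*

*(a) The subregions of the children of a node have the subregion of that node as their union.*

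*(b) A node of level $j$ satisfies $[z(t,\sigma(\cdot))]_k\le\Lambda\delta\le1$ for $0\le t\le\min\{T,(j+1)\tau\}$.*

*(c) If a node of level $j\ge1$ and depth $0$ has label $a$, then $\|\delta^{-1}z(j\tau,p)-a\|\le c_1+3$ on its subregion.*

*(d) The polynomials $q-a$ that produce children belong to a finite set, and the number of children of a node is bounded. The set and the bound depend only on $r$, $\nu$, $k$ and $\Lambda$.*

*Proof.* (a) For bisection this is clear. At a level $j<m$, every point of $Q$ equals $\chi(u)$ for some $\chi$ and some $u\in Q$. If $a$ is an integer point nearest to $q(u)$, then $u\in W(q-a)$, so $u\in\phi(Q)$ for some $\phi\in\mathcal A(q-a)$. The opposite inclusion follows from $\phi(Q)\subseteq Q$.

(b) It is shown by induction that a node of level $j$ satisfies

$$[z(i\tau,\sigma(\cdot))]_k\le\delta,\qquad i=0,\dots,j.\tag{11}$$

This implies (b). Indeed, for $i\tau\le t\le\min\{T,(i+1)\tau\}$, inequality (10) with $F=\Phi_{t,i\tau}$ gives the bound $Be^{L\tau}\delta+b_k\Gamma\delta^2\le\Lambda\delta$.

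A root is affine with $\|D\sigma\|\le\delta/B\le1$, so it satisfies (11). Bisection preserves (11). Let a node of level $j<m$ satisfy (11), and hence (b). The map (4) then satisfies $\|D^l\psi\|\le\Lambda K^{-l}$. In particular $\|D^k\psi\|\le1$, so (2) holds. For a child $\sigma\circ\chi\circ\phi$ and $i\le j$, inequality (10) gives

$$[z(i\tau,\sigma\circ\chi\circ\phi)]_k\le b_k\delta\gamma\le\delta .$$

For the time $(j+1)\tau$, the identity

$$\psi\circ\phi-a=(q-a)\circ\phi+(\psi-q)\circ\phi\tag{12}$$

gives $[\psi\circ\phi]_k\le\gamma+b_kc_1\gamma=1$. Thus the child satisfies (11).

(c) This follows from (12), (2) and Definition 3.1.

(d) The nonconstant coefficients of $q$ are integers bounded by $\Lambda+1$. If $W(q-a)\ne\emptyset$, each constant coefficient of $q-a$ is bounded by one plus the sum of the moduli of the other coefficients. This leaves finitely many polynomials $q-a$, and boundedly many labels $a$ for each $q$. □

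*Remark 4.1.* By part (d), only a finite table of atlases is needed. It does not depend on $T$, $\varepsilon$, the objective function or the constraints. The conditions in Definition 3.1 are decidable (Tarski, 1951), so once $A$ is fixed the table can be found by enumeration.

LEMMA 4.3. *Let $Y\subseteq P$. The number of nodes of level $j$ and depth $0$ whose subregions meet $Y$ is at most*

$$N_0\,e^{(rL/k+\eta)j\tau}\,S(j\tau,\delta;Y).$$

*Proof.* Let $E\subseteq Y$ be a largest set with pairwise distances $\operatorname{dist}_{j\tau}>\delta$. Suppose that a subregion contains $p\in Y$. Its node is assigned to a point $\hat p\in E$ with $\operatorname{dist}_{j\tau}(p,\hat p)\le\delta$.

The point $p$ lies in the subregion of every ancestor. By Lemma 4.2(c), the label $a_i$ of the node or ancestor of level $i$ satisfies

$$\|\delta^{-1}z(i\tau,\hat p)-a_i\|\le c_1+4 .$$

Given $\hat p$, there are thus at most $(2c_1+9)^\nu$ choices of $a_i$. A node is determined by its root and by the choices of $\chi$, $a_i$ and $\phi$ at each level. Hence at most $N_0\big(K^rA(2c_1+9)^\nu\big)^j$ nodes are assigned to $\hat p$. Since $K\le2\Lambda^{1/k}$ and $\Lambda\le2Be^{L\tau}$, inequality (3) gives $K^rA(2c_1+9)^\nu\le e^{(rL/k+\eta)\tau}$. □

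## 5. Properties of the bounding operation

The lower bounds are first shown to be valid. The rest of the section shows that, for the estimation problem, they leave few distinguishable trajectories to be explored. These trajectories belong to the sets

$$Y_j=\{p\in P:\ J_j(p)\le J^*+1\},\qquad 0\le j<m.$$

LEMMA 5.1. *(a) The bound $J^{\rm lo}$ of a node does not exceed $J(p)$ at any feasible point $p$ of its subregion.*

*(b) If a node of level $j<m$ has $J^{\rm lo}\le J^*$, its subregion meets $Y_j$.*

*(c) The candidate $p$ of a node of level $m$ and depth $d$ satisfies $J(p)\le J^{\rm lo}+2\Delta_d$ and $g_i(p)\le2\Delta_d$ for all $i$.*

*(d) Under (E1) and (E3), the functions (7) with the constants (9) are minorants.*

*Proof.* At a level $j<m$, Lemma 4.2(b) shows that $J_j\circ\sigma$ has Lipschitz constant at most $M$. Every point of $Q$ is within $1/M$ of $\mathcal G$. This gives (a) for these nodes, and (b) is immediate from (5).

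At level $m$, Lemma 4.2(b) applies on all of $[0,T]$. After $d$ bisections, $\|D(\zeta\circ\sigma)\|\le2^{-d}$ and $\|D^2(\zeta\circ\sigma)\|\le4^{-d}$. The second derivatives of $J(\sigma(u))$ and $g_i(\sigma(u))$ are then bounded by $2M4^{-d}$. These functions differ from their linearizations by at most $\Delta_d$ on $Q$, which gives (a) and (c).

For (d), let $p\in P$ and $a\ge t_*$. Since $w(a,p)\in W_0$, inequality (8) gives $v_a\le\sum_{i=a}^{a+\mu-1}\ell(w(i,p),y_i)$. Each index $i\in\{t+1,\dots,T\}$ belongs to at most $\mu$ of the windows in (9), and $\ell\ge0$. Hence $\Theta_t\le\sum_{i=t+1}^T\ell(w(i,p),y_i)$. □

Under (E1) and (E4), for integers $a<b$ and $w\in\mathcal K$, let

$$C_{a,b}(w)=\sum_{i=a}^{b-1}\ell(\Psi^{i-a}w,y_i),\qquad V_{a,b}=\min_{w\in\mathcal K}C_{a,b}(w).$$

The sequence $(y_i)$ is stationary and ergodic, because the product of an ergodic process and an independent, identically distributed one is ergodic. The family $V$ is stationary and superadditive, that is, $V_{a,b'}\ge V_{a,b}+V_{b,b'}$ for $a<b<b'$. Also $0\le\mathbb EV_{0,t}=O(t)$. Kingman's (1968) theorem states that, for such a family,

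$$V_{0,t}/t\ \longrightarrow\ \beta:=\lim_{t\to\infty}\mathbb EV_{0,t}/t\qquad\text{almost surely}.\tag{13}$$

The following elementary fact is used repeatedly: if $u_t/t\to\beta$, then $\max_{t\le T+1}|u_t-\beta t|=o(T)$.

LEMMA 5.2. *Assume (E1), (E3) and (E4), and let $\Theta_t$ be given by (9). Almost surely there are numbers $R_T\ge0$ with $R_T=o(T)$ such that*

$$C_{0,j\tau+1}(w(0,p))\le V_{0,j\tau+1}+R_T\qquad\text{for all }j<m\text{ and }p\in Y_j.$$

*Proof.* Let $w\in\mathcal K$ attain $V_{-t_*,T+1}$. By (E3) and the closedness of $W_0$, the point $\Psi^{t_*}w$ belongs to $W_0$. Since $\ell\ge0$, it follows from (13) and stationarity that

$$J^*\le V_{-t_*,T+1}=\beta T+o(T).\tag{14}$$

Next fix $\mu_0\ge1$, and let $T$ be so large that $\mu\ge\mu_0$. Since $W_0\subseteq\mathcal K$, inequality (8) gives $v_a\ge V_{a,a+\mu}-1$. The counting argument of Lemma 5.1(d) gives

$$V_{a,a+\mu}\ge\frac1{\mu_0}\sum_{b=a}^{a+\mu-\mu_0}V_{b,b+\mu_0}.$$

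Put $a_0=\max\{t+1,t_*\}$ and sum over the values of $a$ in (9). Each $b$ with $a_0+\mu\le b\le T+1-\mu$ occurs $\mu-\mu_0+1$ times, and all terms are nonnegative. Therefore

$$\Theta_t\ge\frac{\mu-\mu_0+1}{\mu\,\mu_0}\sum_{b=a_0+\mu}^{T+1-\mu}V_{b,b+\mu_0}-\frac{T+1}\mu .$$

Now $\mu\to\infty$ and $\mu=o(T)$. By Birkhoff's theorem, almost surely the right-hand side equals $(T-t)\,\mathbb EV_{0,\mu_0}/\mu_0+o(T)$, uniformly in $0\le t\le T$. As $\mu_0$ is arbitrary,

$$\Theta_t\ge\beta(T-t)-o(T)\qquad\text{uniformly in }0\le t\le T.\tag{15}$$

For $p\in Y_j$ and $t=j\tau$, relations (7), (14) and (15) give

$$C_{0,t+1}(w(0,p))\le J^*+1-\Theta_t\le\beta t+o(T).$$

By (13), the last expression is $V_{0,t+1}+o(T)$, uniformly in $t$. □

The next lemma is the only place where the density of the noise is used. For $w\in\mathcal K$, let $O_t(w)=(H(w),H(\Psi w),\dots,H(\Psi^{t-1}w))$ be the vector of outputs.

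LEMMA 5.3. *Assume (E1) and (E4). Almost surely, the following holds for every $\kappa>0$ and every nonnegative sequence $R_T=o(T)$. Each of the sets*

$$\mathcal O_{t,T}=\{O_t(w):\ w\in\mathcal K,\ C_{0,t}(w)\le V_{0,t}+R_T\},\qquad 1\le t\le T+1,$$

*can be covered by $e^{o(T)}$ Euclidean balls of radius $\kappa\sqrt T$, uniformly in $t$.*

*Proof.* Let $G_i$ be independent standard Gaussian vectors in $\Re^{n_y}$, independent of $\bar y$ and $\xi$. Let $\mathbb E_G$ denote expectation over them. For $s>0$ put

$$U_{a,b}=\mathbb E_G\min_{w\in\mathcal K}\Big\{C_{a,b}(w)-2s\sum_{i=a}^{b-1}G_i^TH(\Psi^{i-a}w)\Big\}.$$

This family is integrable, stationary and superadditive, and $U_{a,b}\le V_{a,b}$. By Kingman's theorem, $U_{0,t}/t\to\beta_s:=\lim\mathbb EU_{0,t}/t$ almost surely.

It is first shown that $\beta-\beta_s=o(s)$ as $s\to0$. Write $V_{0,t}=\sum_{i<t}|y_i|^2+F(y_0,\dots,y_{t-1})$. The function $F$ is a minimum of affine functions. It is Lipschitz in each argument with constant $2\bar H$, where $\bar H=\max_{\mathcal K}|H|$. Moreover,

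$$U_{0,t}=\sum_{i<t}|y_i|^2+\mathbb E_GF(y_0+sG_0,\dots,y_{t-1}+sG_{t-1}).$$

Let $\omega(v)=\int|\varrho(u+v)-\varrho(u)|\,du$. Then $\omega\le2$, and $\omega(v)\to0$ as $v\to0$ by continuity of translation in $L^1$. If $F_1:\Re^{n_y}\to\Re$ has Lipschitz constant $2\bar H$, a change of variables gives

$$
\begin{aligned}
\big|\mathbb E[F_1(\xi_0+v)+F_1(\xi_0-v)-2F_1(\xi_0)]\big|
&=\Big|\int\big(F_1(u+v)-F_1(u)\big)\big(\varrho(u)-\varrho(u+v)\big)\,du\Big|\\
&\le2\bar H|v|\,\omega(v).
\end{aligned}
$$

Take $v=sG_0$ and use the symmetry of $G_0$. This yields

$$|\mathbb EF_1(\xi_0+sG_0)-\mathbb EF_1(\xi_0)|\le s\,\alpha(s),\qquad\alpha(s):=\bar H\,\mathbb E\big[|G_0|\,\omega(sG_0)\big],$$

and $\alpha(s)\to0$ as $s\to0$ by dominated convergence. The arguments $y_i$ of $F$ are now replaced by $y_i+sG_i$ one at a time, conditioning each time on all variables other than $\xi_i$ and $G_i$. This gives $|\mathbb EV_{0,t}-\mathbb EU_{0,t}|\le ts\,\alpha(s)$. Hence $0\le\beta-\beta_s\le s\,\alpha(s)$.

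Let $G=(G_0,\dots,G_{t-1})$, and let $\mathcal W_{t,T}=\mathbb E_G\max_{o\in\mathcal O_{t,T}}G^To$ be the Gaussian width of $\mathcal O_{t,T}$. Restricting the minimum in $U_{0,t}$ to the points that define $\mathcal O_{t,T}$ gives

$$U_{0,t}\le V_{0,t}+R_T-2s\,\mathcal W_{t,T}.$$

Consequently, on the event where both ergodic limits hold,

$$\limsup_{T\to\infty}\ \frac1T\max_{t\le T+1}\mathcal W_{t,T}\le\frac{\beta-\beta_s}{2s}\le\frac{\alpha(s)}2 .$$

Taking $s=1,\frac12,\frac13,\dots$ shows that $\max_t\mathcal W_{t,T}=o(T)$ on an event of probability one. This event does not depend on the sequence $R_T$.

Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18) states that a set of Gaussian width $\mathcal W$ containing $N$ points at pairwise Euclidean distances greater than $u$ satisfies $u\sqrt{\log N}\le c_S\mathcal W$, for an absolute constant $c_S$. With $u=\kappa\sqrt T$ this gives $\log N=o(T)$, uniformly in $t$. The balls of radius $u$ about a maximal such family of points cover $\mathcal O_{t,T}$. □

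LEMMA 5.4. *Assume (E1) and (E2). For every $\eta'>0$ there are $\kappa>0$ and $C'$, independent of $T$, with the following property. If $0\le t\le T$ is an integer and the vectors $O_{t+1}(w(0,p))$, $p\in Y$, lie in a Euclidean ball of radius $\kappa\sqrt T$, then $S(t,\delta;Y)\le C'e^{\eta'T}$.*

*Proof.* There are an integer $N\ge1$ and a number $\gamma'\in(0,\delta]$ such that, for $w,w'\in\mathcal K$,

$$\|\theta-\theta'\|\le\gamma'\ \text{ and }\ \max_{0\le i\le2N}|H(\Psi^iw)-H(\Psi^iw')|\le2\gamma'\quad\Longrightarrow\quad\|\Psi^Nw-\Psi^Nw'\|\le\delta.\tag{16}$$

Otherwise there would be a counterexample for each $N$, with $\gamma'=\delta/N$. After shifting the time origin by $N$, compactness and a diagonal argument would give two orbits that contradict (E2).

Let $(o_0,\dots,o_t)$ be the center of the ball. For $p\in Y$, an index $i\in\{0,\dots,t\}$ is called *bad* if $i<N$, if $i>t-N$, or if $|H(w(i',p))-o_{i'}|>\gamma'$ for some $i'$ with $|i'-i|\le N$. The number of bad indices is at most

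$$b=2N+(2N+1)\kappa^2T/\gamma'^2 .$$

Partition $P$ into $N_P$ cells of diameter at most $\gamma'$, and $X$ into $N_X$ cells of diameter at most $\delta$. The *code* of $p$ consists of its cell in $P$, its set of bad indices, and the cell of $x(i,p)$ for each bad $i$. Two points with the same code satisfy $\operatorname{dist}_t\le\delta$: at bad indices because their cells agree, and at the others by (16). For any $\lambda\in(0,1]$, the number of codes is at most

$$N_P\sum_{l\le b}\binom{T+1}{l}N_X^l\ \le\ N_P\,\lambda^{-b}(1+\lambda N_X)^{T+1}.$$

It suffices to choose first $\lambda$ with $\lambda N_X\le\eta'/2$, and then $\kappa$ with $(2N+1)\kappa^2\log(1/\lambda)/\gamma'^2\le\eta'/2$. □

## 6. Convergence of the spatial BB algorithm

Let $S^*=1+\max_{j<m}S(j\tau,\delta;Y_j)$, with $S^*=1$ if $m=0$.

THEOREM 6.1. *Let the assumptions of Remark 2.1 hold, and let any minorants be used.*

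*(a) If the algorithm reports infeasibility, then (1) is infeasible. If it returns $p^*$, then $g_i(p^*)\le\varepsilon$ for all $i$ and $J(p^*)-\varepsilon\le J^{\rm lo}\le J^*$.*

*(b) If $\varepsilon=0$ and the algorithm does not stop, then (1) is feasible and the lower bounds of the selected nodes converge to $J^*$. Every accumulation point of their candidates is a global minimizer.*

*(c) If $\varepsilon>0$, the algorithm stops after creating at most*

$$C\,e^{(rL/k+\eta)T}\,S^*\,(1+M/\varepsilon)^{r/2}\tag{17}$$

*nodes, where $C$ depends only on $n$, $r$, $k$, $B$, $L$, $\eta$ and $P$.*

*Proof.* Suppose that (1) is feasible, and fix a global minimizer. By Lemmas 4.2(a) and 5.1(a), at each execution of Step 4 some node of $\mathcal L$ contains this minimizer and has a lower bound at most $J^*$. Hence $\mathcal L$ is not empty, and

$$J^{\rm lo}\le J^*\quad\text{for every selected node}.\tag{18}$$

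Inequality (18) is trivial if $J^*=+\infty$. Part (a) now follows from Steps 3 and 5.

(b) There are finitely many nodes of each depth, and no node is selected twice. The depths $d$ of the selected nodes therefore tend to infinity. By Lemma 5.1(c) and (18), their candidates satisfy

$$g_i(p)\le2\Delta_d,\qquad J(p)-2\Delta_d\le J^{\rm lo}\le J^* .$$

Since $P$ is compact and $\Delta_d\to0$, accumulation points exist and each is feasible and optimal. It follows that $J(p)\to J^*$, and hence $J^{\rm lo}\to J^*$.

(c) By (18) and Lemma 5.1(b), a node of level $j<m$ is selected only if its subregion meets $Y_j$. Lemma 4.3 bounds the number of such nodes, and Lemma 4.2(d) bounds the number of their children. Summing the geometric series over $j$ shows that at most a constant times $e^{(rL/k+\eta)T}S^*$ nodes of depth $0$ are created.

Let $d_\varepsilon\ge0$ be the least integer with $2\Delta_{d_\varepsilon}\le\varepsilon$, so that $4^{d_\varepsilon}\le\max\{1,8M/\varepsilon\}$. If a node of level $m$ and depth $d_\varepsilon$ is selected, Lemma 5.1(c) and Step 3 give $J^{\rm up}\le J^{\rm lo}+\varepsilon$, and the algorithm stops. Each node of level $m$ and depth $0$ thus accounts for at most $2\cdot2^{rd_\varepsilon}$ nodes. This proves (17). □

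*Remark 6.1.* In case (b), $J^{\rm up}\to J^*$ if there are no constraints $g_i$. With constraints, sampled points need never be exactly feasible (Kirst et al., 2015). Suppose that Step 3 also calls a solver, as in Papamichail and Adjiman (2005), and that it returns a feasible point from each subregion containing one. Then again $J^{\rm up}\to J^*$. Indeed, by König's lemma the selected nodes contain an infinite nested sequence. Its subregions shrink to a point, which is a global minimizer by (b), and the feasible points returned converge to it.

COROLLARY 6.1. *Let $f$ and $x_0$ be $C^\infty$ in $(x,p)$, and let Remark 2.1 hold for every $k$ with $X$, $B$ and $L$ independent of $T$. For every $\eta>0$, the algorithm with trivial minorants can be tuned to create $O\big(e^{(h+\eta)T}(1+M/\varepsilon)^{r/2}\big)$ nodes.*

*Proof.* Let $L$ be a bound on the first derivative of $f$. Choose $k$ with $rL/k\le\eta/3$, and use $\eta/3$ in (3). Then $S^*\le1+S(T,\delta;P)=O(e^{(h+\eta/3)T})$, and (17) applies. □

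The main result removes the entropy from this bound.

THEOREM 6.2. *Assume Remark 2.1, (E1) and (E2), and let $\eta>0$. Let the algorithm be tuned with $\eta/2$ in (3), and let the minorants (7) be used. In each of the following cases, for every $\varepsilon\in(0,1]$, it returns $p^*$ and a lower bound with $J(p^*)-\varepsilon\le J^{\rm lo}\le J^*$ after a total of at most*

$$e^{(rL/k+\eta)T}\,\varepsilon^{-r/2}\tag{19}$$

*integrations.*

*(a) Conditions (E3) and (E4) hold, $\Theta_t$ is given by (9), and $T\ge T_0$. Here $T_0$ is an almost surely finite random variable that does not depend on $\varepsilon$.*

*(b) The data are arbitrary, $\Theta_t=0$, $T\ge T_0$ and $J^*\le\kappa_0T$. Here $\kappa_0>0$ and $T_0$ are constants that depend neither on the data nor on $\varepsilon$.*

*If $f$ and $x_0$ are $C^\infty$, the algorithm can be tuned so that (19) is replaced by $e^{\eta T}\varepsilon^{-r/2}$.*

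*Proof.* The output is correct by Theorem 6.1(a) and Lemma 5.1(d). By Theorem 6.1(c), Remark 3.1 and Section 3.2.3, the total number of integrations is at most a fixed polynomial in $T$ and $M$, multiplied by

$$e^{(rL/k+\eta/2)T}\,S^*\,\varepsilon^{-r/2}.$$

It therefore suffices to show that $M=O(T)$ and $S^*\le e^{\eta T/4+o(T)}$. Let $\kappa$ and $C'$ be given by Lemma 5.4 for $\eta'=\eta/4$.

(a) Birkhoff's theorem gives $M=O(T)$ almost surely. By Lemma 5.2, the output vectors $O_{j\tau+1}(w(0,p))$ of the points $p\in Y_j$ belong to $\mathcal O_{j\tau+1,T}$, for a sequence $R_T=o(T)$. By Lemma 5.3, each $Y_j$ is then a union of $e^{o(T)}$ sets to which Lemma 5.4 applies, uniformly in $j$. The quantity $S(j\tau,\delta;\cdot)$ is subadditive under unions. Hence $S^*\le e^{\eta T/4+o(T)}$.

(b) Take $\kappa_0=\kappa^2/2$ and $T\ge2/\kappa^2$, so that $J^*+1\le\kappa^2T$. For $p\in Y_j$, the vector $O_{j\tau+1}(w(0,p))$ lies within $\kappa\sqrt T$ of $(y_0,\dots,y_{j\tau})$. Lemma 5.4 gives $S^*\le1+C'e^{\eta T/4}$. Applying the Cauchy–Schwarz inequality to the residuals at a minimizer gives

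$$\sum_{i=0}^T|y_i|\le(T+1)\max_{\mathcal K}|H|+\sqrt{(T+1)\kappa_0T},$$

so $M=O(T)$ uniformly in the data.

For the last statement, let $L$ be a bound on the first derivative of $f$, which does not depend on $k$. Choose $k$ with $rL/k\le\eta/2$, and apply the result with $\eta/2$ in place of $\eta$. □

## 7. Limits of other approaches

Two lower bounds are given in this section. The first shows that Theorem 6.2 cannot be reached by tightening convex relaxations over boxes. The second shows that it cannot be extended to general objective functions.

For a convex set $\mathcal R\subseteq P$, let $\operatorname{cvx}(\mathcal R)$ be the infimum of $J$ over the convex hull of $\zeta(\mathcal R)$. Consider any method that replaces $\zeta(\mathcal R)$ by a convex superset and minimizes $J$, or an underestimator of $J$, over it. Its lower bound is at most $\operatorname{cvx}(\mathcal R)$. This includes the relaxation of Papamichail and Adjiman (2005) and any use of convex and concave relaxations of the states, even exact envelopes. If such a method stops with absolute tolerance $\varepsilon$, its final subregions cover $P$ and satisfy $\operatorname{cvx}(\mathcal R)\ge J^*-\varepsilon$.

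THEOREM 7.1. *Consider*

$$\dot x=(|x|^2-1)(4-|x|^2)\,x,\qquad x(0)=p\in P=[-3,3]^2,$$

*with $H(x)=x$, $c=0$, $\bar y_i=\bar y=(\tfrac12,0)$, and any noise of mean zero that satisfies (E4). Conditions (E1)–(E4) hold. Almost surely for all large $T$, every cover of $P$ by convex sets with $\operatorname{cvx}(\mathcal R)\ge J^*-T/20$ has at least $e^T/10$ members.*

*Proof.* Each trajectory moves monotonically along a ray. The equilibria are the origin and the circles of radii $1$ and $2$, and the radius decreases wherever it exceeds $2$. This gives (E1) and (E3), while (E2) and (E4) are immediate.

For a sequence $\hat x=(\hat x_i)_{i=0}^T$, let $J^\circ(\hat x)=\sum_i|\hat x_i-\bar y|^2$. Then

$$J(\hat x)=J^\circ(\hat x)-2\sum_i\xi_i^T(\hat x_i-\bar y)+\sum_i|\xi_i|^2 .$$

The trajectories and their convex combinations are uniformly bounded and have uniformly bounded variation. Summation by parts and the strong law of large numbers show that the middle term is $o(T)$, uniformly over them. The last term does not depend on $\hat x$. It is therefore enough to compare values of $J^\circ$.

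For each $\kappa\in(0,\frac12)$, the time that a trajectory spends in the annulus $\kappa\le|x|\le1-\kappa$ is bounded independently of $p$ and $T$. Outside this annulus, $|x-\bar y|\ge\frac12-\kappa$. Hence $J^\circ\ge T/4-o(T)$ uniformly on all trajectories.

Consider the arc of the unit circle within distance $1/10$ of $(1,0)$. Its length exceeds $1/5$. Suppose that a convex set $\mathcal R$ contains points $p'$ and $p''$ of the arc with $|p'-p''|\ge e^{-T}$. Let $p^\circ\in\mathcal R$ be their midpoint and $v(t)=|x(t,p^\circ)|^2$. Then $1-v(0)\ge e^{-2T}/4$ and

$$\frac{d}{dt}\log\frac v{1-v}=-2(4-v)\le-6 .$$

Thus $v(t)\le4e^{2T-6t}\le4e^{-T}$ for $t\ge T/2$.

Since $p'$ is an equilibrium, the average of the trajectories from $p'$ and $p^\circ$ is $\hat x_i=\frac12(p'+x(i,p^\circ))$. It satisfies $|\hat x_i-\bar y|\le0.55$ for all $i$, and $|\hat x_i-\bar y|\le0.05+e^{-T/2}$ for $i\ge T/2$. Hence $J^\circ(\hat x)\le0.1525\,T+o(T)$. For large $T$, independently of $\mathcal R$, this gives $\operatorname{cvx}(\mathcal R)<J^*-T/20$.

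Each member of the cover therefore meets the arc in a set of diameter at most $e^{-T}$. Such a set lies in a subarc of length at most $2e^{-T}$, and the bound follows. □

THEOREM 7.2. *Fix an ODE as in Remark 2.1, an integer $T$ and any $\delta\in(0,1]$. Let $t_i=i$ and $N=n(T+1)+r$, and let there be no constraints $g_i$. Suppose that a possibly randomized algorithm knows the ODE and evaluates $J$ and its derivatives at no more than $N_e$ points. Suppose also that, for every $J$ satisfying Remark 2.1 with $M=24N/\delta^2$, it returns with probability at least $2/3$ a point $p\in P$ with $J(p)\le J^*+\frac12$. Then*

$$N_e\ge\tfrac23S(T,\delta;P)-1 .$$

*Proof.* Let $E\subseteq P$ be a largest set with pairwise distances $\operatorname{dist}_T>\delta$. For $\hat p\in E$ define

$$J_{\hat p}(\zeta)=-\max\{0,\ 1-4|\zeta-\zeta(\hat p)|^2/\delta^2\}^3 .$$

These functions are $C^2$ and have disjoint supports. In the Euclidean norm, their first and second derivatives are bounded by $12/\delta$ and $24/\delta^2$, so they are admissible. The optimal value for $J_{\hat p}$ is $-1$, and a successful output $p$ must have $\zeta(p)$ in the support.

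Run the algorithm on $J\equiv0$. Its evaluation points and its output meet at most $N_e+1$ of the supports. For every other $\hat p$, the run on $J_{\hat p}$ with the same random choices is identical, and it fails. Averaging over $E$ gives $(N_e+1)/S(T,\delta;P)\ge2/3$. □

For fixed $\delta$, the constant $M$ in Theorem 7.2 is $O(T)$. Hence the exponent $h$ in Corollary 6.1 cannot be lowered for any system.

## 8. Conclusions

A spatial BB algorithm with curved subregions has been shown to converge for twice continuously differentiable problems with ODEs in the constraints, and its number of nodes has been bounded. For $C^\infty$ systems and general objective functions, the best possible exponential rate in the horizon is the entropy. For $C^\infty$ least-squares problems satisfying (E1)–(E4), the rate can be made arbitrarily small, whatever the entropy and the noise level. Convex relaxation over convex subregions cannot achieve this.

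The results are asymptotic, and they assume exact integration and fixed numbers of states and parameters. The tuning constants and the table of atlases may be very large, and no claim of practical efficiency is made. It remains open whether the bound in Theorem 6.2(a) can be made polynomial in $T$, and whether condition (E3) can be removed when the residuals are large.
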